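# The Capacity of the Edit-Distance Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Voted Kernel Regularization accepts similarity functions that are not positive semi-definite (PSD), such as the edit distance. Its penalties and guarantees, however, require their Rademacher complexity. We determine the capacity of the edit distance on strings of length $n$ up to a factor $\log\log\log n$ in the exponent. At every small fixed margin, its fat-shattering dimension lies between $n^{c/\log\log n}$ and $n^{C\log\log\log n/\log\log n}$. The upper bound holds for alignment under any bounded score matrix. It follows from an algorithm that estimates the alignment score within $o(n)$ while reading a nearly optimal number of letters of one string. We also show that any PSD substitute for the edit distance must lose a factor in the margin that is exponential in $n^{c/\log\log n}$.

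## 1. Introduction

Many learning algorithms return a weighted vote of functions $K(\cdot,z)$, where $K$ measures similarity to a prototype $z$. When the weights have bounded $\ell_1$ norm, margin bounds for such votes depend on the Rademacher complexity of the family of all functions $\pm K(\cdot,z)$. Cortes, Goyal, Kuznetsov and Mohri (2015) use this complexity as the penalty in Voted Kernel Regularization (VKR). They stress that VKR does not need a PSD kernel, and their example is the edit distance, which is not negative definite (Cortes et al., 2004).

All of their complexity estimates nevertheless assume a PSD kernel. For strings of length $n$ over a fixed alphabet, counting prototypes shows that $O(n)$ examples suffice at a fixed margin. For the Hamming distance, a number independent of $n$ suffices. Guarantees independent of $n$ also hold for any bounded similarity when the prototypes are drawn from the data distribution (Balcan et al., 2008), but they do not cover arbitrary prototypes.

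We show that the edit distance lies strictly between these extremes. For a fixed alphabet of at least two letters, a fixed $0<\gamma\le10^{-4}$ and large $n$,

$$
\exp\Big(c\,\frac{\log n}{\log\log n}\Big)\le \operatorname{fat}_\gamma(H_{\rm ed})\le \exp\Big(C\,\frac{\log n\,\log\log\log n}{\log\log n}\Big). \tag{1}
$$

The same bounds describe the sample complexity of large-margin learning with edit-distance votes.

Our main tool is an algorithm that sees one string in full and reads few letters of the other. This model is due to Andoni, Krauthgamer and Onak (2010). For distances of order $n$, they obtained a polylogarithmic approximation from $n^{\delta}$ letters, for any fixed $\delta>0$. They proved that a constant approximation needs $n^{\Omega(1/\log\log n)}$ letters. They also asked for a polylogarithmic approximation with an exponent of order $\log\log\log n/\log\log n$. For distances of order $n$, we reach an exponent of that order with approximation factor $1+o(1)$.

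Two recent algorithms are closely related. Mao and Rubinstein (2026) gave approximation schemes running in time $n^2/2^{\log^{\Omega(1)}n}$. We use a version of their observation that an alignment is nearly straight at most scales. OpenAI (2026a) gave a multiplicative approximation scheme for unit-cost edit distance running in time $n^{1+o(1)}$, and a capacity bound $n^{o(1)}$ may be obtainable from it. We associate with that work the general plan of refining tables in rounds with the help of online prediction, and claim no novelty for the plan. Our contribution is the nearly optimal exponent, for arbitrary scores. It comes from a list-based predictor and an entropy argument that limits how often information is delayed. The predictor uses the weight-doubling idea of Littlestone (1988) and Clarkson (1995).

A query lower bound does not by itself yield a shattered set, so the left side of (1) needs a separate construction. We encode a sum-check protocol (Lund et al., 1992) for the inner product (Aaronson and Wigderson, 2009), in the folded form of Bootle et al. (2016). Chen et al. (2019) previously encoded interactive proofs in longest common subsequences. Nested cyclic shifts, which carry the prover's messages here, were used by Andoni et al. (2010). The related question of embedding the edit distance into $\ell_1$ is settled, up to constants in the exponent, by OpenAI (2026b).

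Section 2 fixes notation and Section 3 describes the algorithm. Section 4 derives the learning guarantees, and Section 5 gives the lower bounds. The two long proofs are in the appendices.

## 2. Preliminaries

Logarithms are natural unless a base is shown. The letters $c,C$ in asymptotic bounds denote positive absolute constants, and $n$ is assumed larger than an absolute constant.

Let $\Sigma$ be a finite alphabet and $w:\Sigma\times\Sigma\to[0,1]$ a score matrix, not necessarily symmetric. An *alignment* of strings $x,z$ is a sequence of pairs of positions $(i,j)$ that is strictly increasing in both coordinates. Let $W(x,z)$ be the maximum of $\sum w(x_i,z_j)$ over alignments. For $x,z\in\Sigma^n$, define

$$
K_w(x,z)=W(x,z)/n,\qquad H_w=\{x\mapsto\pm K_w(x,z):z\in\Sigma^n\}.
$$

The choice $w(a,b)=1_{a=b}$ gives the longest common subsequence, and $w\equiv1$ gives the constant kernel. The choice $w(a,b)=\frac12(1+1_{a=b})$ gives the *edit-distance kernel*

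$$
K_{\rm ed}(x,z)=1-\frac{\operatorname{ed}(x,z)}{2n},
$$

whose family we denote by $H_{\rm ed}$. Here $\operatorname{ed}$ counts insertions, deletions and substitutions.

For a sample $S$ with points $x_1,\dots,x_m$ and independent uniform signs $\sigma_i$, the empirical Rademacher complexity is

$$
\widehat{\mathfrak R}_S(H)=\frac1m\,\mathrm E_\sigma\sup_{h\in H}\sum_{i=1}^m\sigma_ih(x_i).
$$

Its expectation over an i.i.d. sample is $\mathfrak R_m(H)$. We write $R(f)$ for the probability that $yf(x)\le0$, and $\widehat R_{S,\rho}(f)$ for the fraction of the sample with $yf(x)\le\rho$.

Points $x_1,\dots,x_d$ are *$\gamma$-shattered* by $H$ if there are thresholds $r_i$ such that every $y\in\{\pm1\}^d$ admits an $h\in H$ with $y_i(h(x_i)-r_i)\ge\gamma$ for all $i$. The largest such $d$ is $\operatorname{fat}_\gamma(H)$.

Throughout, $(\log n)^{-1/10}\le\epsilon\le1$, and for a sufficiently large absolute constant $C$,

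$$
Q=Q(n,\epsilon)=\exp\Big(C\,\frac{\log n}{\log\log n}\,\log\frac{\log\log n}{\epsilon}\Big).
$$

## 3. The Delayed Sampling Algorithm

**Theorem 1.** *There are a random seed $\xi$ and a set $P_\xi$ of at most $Q$ positions, whose joint law depends only on $n$ and $\epsilon$, with the following property. For every $\Sigma$ and $w$, there is an estimate $\widehat K_\xi(x,z)\in[0,1]$ that depends on $z$ only through its letters in $P_\xi$ and satisfies*

$$
\mathrm E_\xi\big|\widehat K_\xi(x,z)-K_w(x,z)\big|\le\epsilon\qquad\text{for all }x,z\in\Sigma^n.
$$

We define the estimate here and analyze it in Appendix A. The string $z$ is divided along a tree, and each node improves a table of scores in rounds. In each round, a node sees the previous tables of all its children, but the current tables of only a few. Any progress that it misses is recovered one round later. We will show that a typical unit of score is delayed at only a small fraction of the levels, so few rounds are needed.

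### 3.1. The tree

Let $M=\lfloor(\log n)^{1/8}\rfloor$ and $G=\lceil\log n\rceil^2$. Let $L$ be the largest integer with $GM^{L+1}\le n$, and put $h=\lceil n/(GM^L)\rceil\le M^2$. Then

$$
L=\Theta(\log n/\log\log n),\qquad M=L^{1/8+o(1)},\qquad G=L^{2+o(1)}.
$$

Pad both strings to length $hGM^L\le(1+1/M)n$ with a new letter whose scores are all zero. This changes $K_w$ by at most $1/M=o(\epsilon)$, so we assume $n=hGM^L$.

Divide $z$ along a complete $M$-ary tree with its leaves at level $0$ and its root at level $L$. A node $v$ at level $\ell$ holds a block $z_v$ of length $n_\ell=hGM^\ell$. Its children are $v_1,\dots,v_M$, and $\operatorname{avg}_j$ denotes the average over $1\le j\le M$.

A *window* at level $\ell$ is a possibly empty interval $(a,b]$ of positions of $x$, where $a,b$ are multiples of $n_\ell/G$ and $b-a\le Mn_\ell$. For such a window $I$, put

$$
W_v(I)=W(x_I,z_v)/n_\ell\in[0,1].
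$$

Let $\mathcal J(I)$ be the set of level-$(\ell-1)$ windows contained in $I$. Its size is at most $(GM^2+1)^2\le L^5$. A *split* of $I$ is a tuple $\pi=(J_1,\dots,J_M)$ of disjoint members of $\mathcal J(I)$, ordered from left to right. The *even split* $(I^1,\dots,I^M)$ cuts $I$ into equal parts. For every split $(J_1,\dots,J_M)$ and all $J,J'\in\mathcal J(I)$,

$$
\operatorname{avg}_jW_{v_j}(J_j)\le W_v(I),\qquad W_{v_j}(J)\le W_{v_j}(J')+|J\setminus J'|/n_{\ell-1}. \tag{2}
$$

The first inequality follows by concatenating alignments, and the second by dropping aligned pairs.

### 3.2. The tables

Set

$$
\theta=\frac{\epsilon}{20\log M},\quad \kappa=\frac e{\theta^2},\quad \beta=\frac\theta{4\kappa},\quad k=\Big\lceil\frac{\log^3L}{\beta^2}\Big\rceil,\quad t^*=\Big\lceil\frac L{\log M}\Big\rceil,
$$

and let $\mathcal T=\{2^{-i}:0\le i\le\lceil\log_2L\rceil\}$. Each internal node *marks* children $j_1,\dots,j_k$, drawn uniformly with replacement. Different nodes use independent randomness.

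We define values $g_{v,t}(I)\in[0,1]$ for rounds $t=0,\dots,L+1$, nondecreasing in $t$. In round $0$ they are zero. At a leaf, $g_{v,t}=W_v$ for $t\ge1$.

Now fix an internal node $v$ at level $\ell$ and a window $I$. A *plan* is either a split $\pi=(J_1,\dots,J_M)$ or an extra symbol $\circ$. Put

$$
a_{t,j}(\pi)=g_{v_j,t}(J_j),\qquad
a_{t,j}(\circ)=\max_{J\in\mathcal J(I)}\Big[g_{v_j,t}(J)-\frac{|J\setminus I^j|}{n_{\ell-1}}\Big].
$$

The plan $\circ$ lets each child leave the even split at a price. For a plan $\pi$, a round $t\ge1$ and a cap $\tau\in\mathcal T$, define a score and its estimate:

$$
\begin{aligned}
U_{t,\tau}(\pi)&=\operatorname{avg}_j\min\{a_{t,j}(\pi),\,a_{t-1,j}(\pi)+\tau\},\\
\widehat U_{t,\tau}(\pi)&=\operatorname{avg}_ja_{t-1,j}(\pi)+\frac1k\sum_{i=1}^k\min\{a_{t,j_i}(\pi)-a_{t-1,j_i}(\pi),\,\tau\}.
\end{aligned}
$$

There are too many splits for all these estimates to be accurate, so we use short lists. For each triple $(v,I,\tau)$, keep a weight on every split, initially $1$. Let $\mu_t$ be the normalized weights at the start of round $t$. The list $\Lambda_{t,\tau}$ consists of $\circ$ and $L^2$ independent draws from $\mu_t$. Call a split $\pi$ a *surprise* in round $t$ if

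$$
\mu_t\{\pi':U_{t,\tau}(\pi')\ge U_{t,\tau}(\pi)\}\le1/L.
$$

At the start of the next round, double the weight of every surprise.

Let $g_{v,t}(I)$ be the largest of the following three numbers, truncated at $1$:

$$
g_{v,t-1}(I),\qquad
\max_{\text{splits }\pi}\operatorname{avg}_ja_{t-1,j}(\pi),\qquad
\max_{\tau\in\mathcal T,\ \pi\in\Lambda_{t,\tau}}\big[\widehat U_{t,\tau}(\pi)-\beta\tau\big]. \tag{3}
$$

The output is $\widehat K_\xi(x,z)=g_{{\rm root},t^*}((0,n])$. The seed $\xi$ consists of the marks and of independent uniform variables used to draw the lists.

## 4. Learning Guarantees

**Theorem 2.** *For every $\Sigma$, every $w$ and every sample $S$ of $m$ strings in $\Sigma^n$,*

$$
\widehat{\mathfrak R}_S(H_w)\le\epsilon+\sqrt{\frac{2Q\log(2|\Sigma|)}m}.
$$

*For $H_{\rm ed}$, one may replace $|\Sigma|$ by $\min\{|\Sigma|,mn+1\}$.*

*Proof.* By Theorem 1, $K_w$ is uniformly within $\epsilon$ of $\mathrm E_\xi\widehat K_\xi$. Moving $\mathrm E_\xi$ outside the supremum gives

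$$
\widehat{\mathfrak R}_S(H_w)\le\epsilon+\mathrm E_\xi\,\widehat{\mathfrak R}_S\big(\{\pm\widehat K_\xi(\cdot,z):z\in\Sigma^n\}\big).
$$

For each seed, the last family has at most $2|\Sigma|^Q$ members. By Massart's lemma, a family of $N$ functions with values in $[-1,1]$ has complexity at most $\sqrt{2\log N/m}$. For the edit distance, all letters absent from the sample can be merged into one. ∎

We combine this with the bound of Cortes, Mohri and Syed (2014), on which VKR is based. Fix families $H_1,\dots,H_p$ of $[-1,1]$-valued functions with $p>1$, and fix $\rho>0$ with $\rho^2m>\log p$. Their bound states that, with probability at least $1-\delta$, every convex combination $f=\sum_t\alpha_th_t$ with $h_t\in H_{k_t}$ satisfies

$$
R(f)\le\widehat R_{S,\rho}(f)+\frac4\rho\sum_t\alpha_t\mathfrak R_m(H_{k_t})+\Gamma,
$$

where

$$
\Gamma=\frac2\rho\sqrt{\frac{\log p}m}+\sqrt{\Big\lceil\frac4{\rho^2}\log\frac{\rho^2m}{\log p}\Big\rceil\frac{\log p}m+\frac{\log(2/\delta)}{2m}}.
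$$

**Corollary 3.** *Under these conditions, for any score matrices $w_1,\dots,w_p$, with probability at least $1-\delta$, every $f\in\operatorname{conv}(\bigcup_iH_{w_i})$ satisfies*

$$
R(f)\le\widehat R_{S,\rho}(f)+\frac4\rho\Big(\epsilon+\sqrt{\frac{2Q\log(2|\Sigma|)}m}\Big)+\Gamma.
$$

Fix $\Sigma,p,\rho,\delta$ and take $\epsilon=1/\log\log n$. Then $n^{O(\log\log\log n/\log\log n)}$ examples make the last two terms tend to zero. This holds however many prototypes are used and however they are chosen.

## 5. Lower Bounds

**Theorem 4.** *There are an integer $d\ge\exp(c\log n/\log\log n)$, a prime $q>20$, a threshold $r\in[0,1]$, and maps $\phi:\mathbb F_q^d\times\mathbb F_q\to\{0,1\}^n$ and $\psi:\mathbb F_q^d\to\{0,1\}^n$ such that, with $\gamma_0=10^{-4}$,*

$$
K_{\rm ed}(\phi(\mathbf u,a),\psi(\mathbf v))\ \begin{cases}\ge r+\gamma_0&\text{if }\langle\mathbf u,\mathbf v\rangle=a,\\ \le r-\gamma_0&\text{otherwise.}\end{cases}
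$$

The proof is in Appendix B.

### 5.1. Capacity and sample complexity

**Corollary 5.** *The bounds (1) hold. Moreover, every learner using at most $d/2$ examples has expected error at least $1/4$ on some distribution that a function $K_{\rm ed}(\cdot,z)-r$ separates with margin $\gamma_0$.*

*Proof.* Let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis. The strings $\phi(\mathbf e_i,1)$ are $\gamma_0$-shattered, with common threshold $r$, by the prototypes $\psi(\mathbf v)$ for $\mathbf v\in\{0,1\}^d$. This gives the left side of (1).

A $\gamma$-shattered sample has empirical Rademacher complexity at least $\gamma$. By Theorem 2 with $\epsilon=\gamma/2$, its size is at most $8Q\log(2|\Sigma|)/\gamma^2$. This gives the right side.

For the last claim, take the uniform distribution on the $d$ strings and label them at random. At least half of them are unseen, and the learner errs on each unseen string with probability $1/2$. ∎

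### 5.2. Comparison with PSD kernels

One might hope to replace the edit distance by a PSD kernel that separates the same problems with comparable margins. This is impossible.

**Corollary 6.** *Let $\Phi$ map $\{0,1\}^n$ into the unit ball of a Hilbert space. There is a labeled set of strings that some $K_{\rm ed}(\cdot,z)-r$ separates with margin $\gamma_0$, but whose image under $\Phi$ no hyperplane separates with margin greater than $2^{-d}$.*

*Proof.* Each $\mathbf v$ labels the strings $\phi(\mathbf u,a)$ by the signs of

$$
E_{(\mathbf u,a),\mathbf v}=1_{\langle\mathbf u,\mathbf v\rangle=a}-1/q.
$$

The columns of $E$ sum to zero. The inner product of columns $\mathbf v$ and $\mathbf v'$ is $\sum_{\mathbf u}(1_{\langle\mathbf u,\mathbf v-\mathbf v'\rangle=0}-1/q)$. Hence the columns are orthogonal and $\|E\|\le q^{d/2}$.

Suppose every labeling is separated with margin at least $\rho$ by a hyperplane with unit normal $\omega_{\mathbf v}$. The offsets cancel within each column, so

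$$
\rho\,q^{2d}\le\rho\sum|E_{(\mathbf u,a),\mathbf v}|\le\sum E_{(\mathbf u,a),\mathbf v}\,\langle\Phi(\phi(\mathbf u,a)),\omega_{\mathbf v}\rangle\le q^{d/2}q^{(d+1)/2}q^{d/2}.
$$

Thus $\rho\le q^{(1-d)/2}\le2^{-d}$. ∎

## 6. Conclusion

At a small fixed margin, the capacity of the edit distance is $\exp\big(\log n/(\log\log n)^{1+o(1)}\big)$. It exceeds every power of $\log n$ and is smaller than every power of $n$. The upper bound supplies the complexity estimate needed by VKR for every alignment kernel $K_w$.

Our bounds are asymptotic and do not give useful numerical penalties for short strings. The factor $\log\log\log n$ between the exponents in (1) remains open.

## Appendix A. Proof of Theorem 1

### A.1. The letters read

By (3), the round-$t$ table of a node uses the round-$t$ tables of its marked children and earlier tables of all its children. In particular, $\mu_t$ uses only earlier tables. By induction, $g_{v,t}$ depends only on leaves whose path from $v$ has at most $t-1$ unmarked edges.

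Let $P_\xi$ be the union of the blocks of these leaves, for the root and $t=t^*$. Choosing first the levels of the unmarked edges, we find that the number of such leaves is at most $2^Lk^LM^{t^*-1}\le(2ek)^L$. Since $\log k=O(\log(\epsilon^{-1}\log\log n))$,

$$
|P_\xi|\le hG(2ek)^L\le Q.
$$

It remains to bound the error. Fix $x$ and $z$.

### A.2. Lists and estimates

**Lemma 7.** *For each $(v,I,\tau)$, every split is a surprise in at most $2+5M\log_2L$ rounds.*

*Proof.* Apply the definition to a surprise of smallest score. It shows that all surprises together have $\mu_t$-mass at most $1/L$. There are at most $L^{5M}$ splits, so the total weight never exceeds $L^{5M}(1+1/L)^{L+1}\le4L^{5M}$. A split that has been a surprise $s$ times has weight $2^s$. ∎

Let $F_v(I)$ be the event that one of the following occurs for some $t$ and $\tau$:

- a plan in $\Lambda_{t,\tau}$ has $|\widehat U_{t,\tau}-U_{t,\tau}|>\beta\tau$;
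- a split that is not a surprise has a larger score than every plan in $\Lambda_{t,\tau}$.

**Lemma 8.** $\Pr[F_v(I)]\le\eta:=\exp(-\log^3L)$.

*Proof.* Condition on the children's tables, which determine all scores and weights. The marks of $v$ are independent of these tables and of the lists. The sampled terms lie in $[0,\tau]$, so by Hoeffding's inequality each estimate fails with probability at most $2e^{-2k\beta^2}$. There are at most $L^4$ estimates.

For the second event, consider a non-surprise of largest score. Each draw is at least as good with probability greater than $1/L$. All draws are therefore worse with probability at most $e^{-L}$. The total failure probability is at most $2L^4e^{-2\log^3L}+L^2e^{-L}\le\eta$. ∎

### A.3. The estimate is not too large

The bound $\eta$ is too weak for a union bound over all nodes and windows. We use independence between subtrees instead.

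**Lemma 9.** $\mathrm E(\widehat K_\xi-K_w)_+=O(1/L)$.

*Proof.* Let $X_v(I)=\max_t(g_{v,t}(I)-W_v(I))_+\le1$. Outside $F_v(I)$, every listed plan satisfies $\widehat U_{t,\tau}-\beta\tau\le\operatorname{avg}_ja_{t,j}$. Applying (2) to the terms in (3) gives

$$
X_v(I)\le1_{F_v(I)}+\operatorname{avg}_j\max_{J\in\mathcal J(I)}X_{v_j}(J). \tag{4}
$$

Put $\nu=2\lceil\log L\rceil$ and $\zeta=L^{-2}$. We claim that at level $\ell$, for every node and window,

$$
\big\|(X_v(I)-\ell e^3\zeta)_+\big\|_\nu\le\zeta.
$$

This is trivial at the leaves. For the inductive step, let

$$
Y_j=\max_{J\in\mathcal J(I)}\big(X_{v_j}(J)-(\ell-1)e^3\zeta\big)_+.
$$

These variables are independent, and $\mathrm EY_j\le\|Y_j\|_\nu\le L^{5/\nu}\zeta\le e^3\zeta$. Symmetrization, Khintchine's inequality and Minkowski's inequality give

$$
\big\|\operatorname{avg}_j(Y_j-\mathrm EY_j)\big\|_\nu\le2\sqrt{\nu/M}\,e^3\zeta.
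$$

By (4), $X_v(I)-\ell e^3\zeta\le1_{F_v(I)}+\operatorname{avg}_j(Y_j-\mathrm EY_j)$. The positive part therefore has norm at most $\eta^{1/\nu}+2e^3\sqrt{\nu/M}\,\zeta\le\zeta$. This proves the claim. Applying it at the root proves the lemma. ∎

### A.4. A reference alignment

For numbers $b_v$ attached to the internal nodes, write

$$
\mathsf S[b]=\sum_{\ell=1}^L\ \operatorname*{avg}_{v\text{ at level }\ell}b_v.
$$

If $b_v=\varphi_v-\operatorname{avg}_j\varphi_{v_j}$, this sum telescopes to $\varphi_{\rm root}$ minus the average of $\varphi$ over the leaves.

**Lemma 10.** *There are windows $I_v$ and numbers $\delta_v\ge0$, independent of $\xi$, such that:*

1. *$I_{\rm root}=(0,n]$, and $(I_{v_1},\dots,I_{v_M})$ is a split of $I_v$;*
2. *the average $W^*$ of $W_v(I_v)$ over the leaves is at least $K_w(x,z)-1/M-2L/G$;*
3. *$|I_{v_j}\setminus I_v^j|/n_{\ell-1}\le\delta_v$ for every $v$ at level $\ell\ge1$ and every $j$, and $\mathsf S[\delta]\le M^2\sqrt L$.*

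*Proof.* Fix an optimal alignment. Cut $x$ into consecutive, possibly empty intervals $\widetilde I_v$, one for each leaf, so that the letters of $z_v$ are aligned inside $\widetilde I_v$. For an internal node, let $\widetilde I_v$ be the union over its leaves.

Proceed downward from $I_{\rm root}=(0,n]$. For a child $u$ of $v$, at level $\ell$, set $I_u=\emptyset$ if $|\widetilde I_u|>Mn_\ell$. Otherwise let $I_u$ be the largest window inside $\widetilde I_u\cap I_v$. This gives item 1.

The maximal nodes with $|\widetilde I_u|>Mn_\ell$ have disjoint intervals $\widetilde I_u$, so they hold at most $n/M$ letters of $z$. Rounding to a window discards at most $2n_\ell/G$ letters of $x$ per node, and hence at most $2n/G$ per level. Each lost letter costs at most one unit of score. This gives item 2.

Let $s_v=|I_v|/n_\ell\in[0,M]$ for $v$ at level $\ell$, and put $\delta_v=\sum_j|s_{v_j}-s_v|$. The window $I_{v_j}$ extends to the left of $I_v^j$ by at most $n_{\ell-1}\sum_{i<j}|s_{v_i}-s_v|$. It extends to the right by at most the corresponding sum over $i>j$. This proves the first part of item 3.

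Finally, $y_v=M-s_v\ge0$ satisfies $\operatorname{avg}_jy_{v_j}\ge y_v$. Therefore

$$
(\delta_v/M)^2\le\operatorname{avg}_j(y_{v_j}-y_v)^2\le\operatorname{avg}_jy_{v_j}^2-y_v^2.
$$

Telescoping gives $\mathsf S[\delta^2]\le M^4$. The Cauchy–Schwarz inequality finishes the proof. ∎

### A.5. The estimate is not too small

We record the rounds in which the reference score reaches each node. For $v$ at level $\ell$, we construct a nonnegative *profile* $p_v$, supported on $\{1,\dots,\ell+1\}$, such that

$$
g_{v,t}(I_v)\ge P_v(t):=\sum_{s\le t}p_v(s). \tag{5}
$$

At a leaf, put mass $W_v(I_v)$ at $t=1$. At an internal node, let $\bar p$ and $\bar P$ be the averages of $p_{v_j}$ and $P_{v_j}$. Define

$$
d_v(t)=\big(\bar P(t)-g_{v,t}(I_v)\big)_+,\qquad p_v(t)=\bar p(t)-d_v(t)+d_v(t-1).
$$

The second term of (3) gives $g_{v,t}(I_v)\ge\bar P(t-1)$, so $d_v(t)\le\bar p(t)$. Thus $p_v$ is obtained from $\bar p$ by delaying mass $d_v(t)$ from round $t$ to round $t+1$. Since $P_v=\bar P-d_v$, (5) holds.

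Every profile has mass at most $1$, and the root profile has mass $W^*$. With $D_v=\sum_td_v(t)$, telescoping gives

$$
\sum_t(t-1)\,p_{\rm root}(t)=\mathsf S[D]. \tag{6}
$$

Sampling can miss an increment that is concentrated on a few children. We measure this concentration by

$$
B_v=\sum_t\operatorname{avg}_j\big(p_{v_j}(t)-\kappa\bar p(t)\big)_+.
$$

**Lemma 11.** $D_v\le B_v+2\theta+O(M\log^2L)\,\delta_v+1_{F_v(I_v)}$.

*Proof.* Since $D_v\le1$, we may assume that $F_v(I_v)$ does not occur. Let $\pi^*=(I_{v_1},\dots,I_{v_M})$. Given $t$, take the smallest $\tau\in\mathcal T$ with $\tau\ge\min\{1,\kappa\bar p(t)\}$. Then $\tau\le2\kappa\bar p(t)+1/L$. By (5) for the children,

$$
\begin{aligned}
U_{t,\tau}(\pi^*)&\ge\operatorname{avg}_j\min\{P_{v_j}(t),\,P_{v_j}(t-1)+\tau\}\\
&\ge\bar P(t)-\operatorname{avg}_j\big(p_{v_j}(t)-\kappa\bar p(t)\big)_+.
\end{aligned}
$$

If $\pi^*$ is not a surprise, the list contains a plan with at least this score. In every case it contains $\circ$, and Lemma 10 gives $U_{t,\tau}(\circ)\ge U_{t,\tau}(\pi^*)-\delta_v$. Passing from the score to the third term of (3) loses at most $2\beta\tau\le\theta\bar p(t)+\theta/(2L)$. Hence

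$$
d_v(t)\le\operatorname{avg}_j\big(p_{v_j}(t)-\kappa\bar p(t)\big)_++\theta\bar p(t)+\frac\theta{2L}+\delta_v\,1_{\pi^*\text{ is a surprise for }(t,\tau)}.
$$

Sum over the $L+1$ rounds, and apply Lemma 7 to each of the $O(\log L)$ caps. ∎

The next lemma is the key step. Concentrated increments make the entropy of the profile grow, and delays can undo only part of this growth.

**Lemma 12.** $\mathsf S[B]\le\frac12\mathsf S[D]+\theta L$.

*Proof.* Let $\operatorname{Ent}(p)=-\sum_tp(t)\log p(t)$. For our profiles it lies in $[0,\log(L+2)]$. First,

$$
\operatorname{Ent}(\bar p)-\operatorname{avg}_j\operatorname{Ent}(p_{v_j})=\sum_t\operatorname{avg}_j\Big[p_{v_j}(t)\log\frac{p_{v_j}(t)}{\bar p(t)}-p_{v_j}(t)+\bar p(t)\Big].
$$

Each bracket is nonnegative. When $p_{v_j}(t)>\kappa\bar p(t)$, it is at least $(\log\kappa-1)p_{v_j}(t)$. The sum is therefore at least $2\log(1/\theta)B_v$.

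Next, complete $\bar p$ to a probability distribution with an atom at $\infty$, and let $T$ have this law. Let $b$ be a random bit with $\Pr[T=t,b=1]=d_v(t)$, and with $b=0$ when $T=\infty$. Then $T+b$ has law $p_v$, completed by the same atom. Shannon entropy satisfies $\mathrm H(T)\le\mathrm H(T+b)+\mathrm H(b)$, so

$$
\operatorname{Ent}(\bar p)-\operatorname{Ent}(p_v)\le D_v\log(e/D_v)\le D_v\log(1/\theta)+\theta.
$$

Combining the two bounds and telescoping gives

$$
\log(1/\theta)\big(2\mathsf S[B]-\mathsf S[D]\big)\le\theta L+\log(L+2).
$$

The lemma follows because $\log(1/\theta)\ge1$ and $\log(L+2)\le\theta L$. ∎

Lemmas 8, 10, 11 and 12 now give

$$
\tfrac12\,\mathrm E\,\mathsf S[D]\le3\theta L+O(M^3\sqrt L\log^2L)+\eta L\le4\theta L.
$$

The last step holds because the middle term is $L^{7/8+o(1)}$, whereas $\theta L\ge L^{9/10-o(1)}$.

By (6), the root profile has mass at most $\mathsf S[D]/t^*$ after round $t^*$. Thus (5) and Lemma 10 give

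$$
\mathrm E(K_w-\widehat K_\xi)_+\le\frac1M+\frac{2L}G+8\theta\log M=0.4\,\epsilon+o(\epsilon).
$$

Together with Lemma 9 and the padding error, this proves Theorem 1. ∎

## Appendix B. Proof of Theorem 4

The notation of this appendix is independent of Appendix A. Let $L$ be a large integer and $d=2^L$. Choose a prime $q$ with $20L<q\le40L$.

### B.1. A protocol with shared messages

Two players hold $(\mathbf u,a)$ and $\mathbf v$, respectively. A *protocol* has $T$ steps. In step $i$, each player receives an element of a finite ordered set $\Omega_i$. There are two kinds of steps:

- In a *coin step*, both receive the same uniformly random element.
- In a *shift step*, $\Omega_i=\mathbb F_q=\{0,\dots,q-1\}$. A prover, who knows the inputs and the past, chooses the two elements.

A player's *history* is the sequence of elements it has received. At the end, the players output bits $A(\omega)$ and $B(\omega')$, each computed from its own input and history. The prover minimizes the probability that the bits differ.

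Formally, we define a cost $V(\omega,\omega')$ for any two histories of equal length. If they differ at a coin step, the cost is $1$. Otherwise,

$$
V(\omega,\omega')=\begin{cases}
1_{A(\omega)\ne B(\omega')}&\text{if the histories are complete},\\
\operatorname{avg}_oV(\omega o,\omega'o)&\text{before a coin step},\\
\min_{o,o'}V(\omega o,\omega'o')&\text{before a shift step}.
\end{cases}
$$

**Lemma 13.** *There is a protocol with $T=O(L)$ steps and $\exp(O(L\log L))$ complete histories, whose steps do not depend on the inputs, such that:*

1. *the initial cost is $1/4$ if $\langle\mathbf u,\mathbf v\rangle=a$, and at least $0.36$ otherwise;*
2. *at a shift step, $V(\omega o,\omega'o')$ depends on $o,o'$ only through $o-o'$.*

*Proof.* The second player keeps a value $b$, initially $0$. Put $\Delta=\langle\mathbf u,\mathbf v\rangle-(a-b)$.

Repeat the following $L$ times. Cut the vectors into halves, $\mathbf u=(\mathbf u_0,\mathbf u_1)$ and $\mathbf v=(\mathbf v_0,\mathbf v_1)$. Two shift steps give $r_1,r_2$ to the first player and $r_1',r_2'$ to the second. A coin step then gives $c\in\mathbb F_q\setminus\{0\}$. The players update

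$$
\begin{aligned}
\mathbf u&\leftarrow\mathbf u_0+c\,\mathbf u_1,& a&\leftarrow a+cr_1+c^{-1}r_2,\\
\mathbf v&\leftarrow\mathbf v_0+c^{-1}\mathbf v_1,& b&\leftarrow b+cr_1'+c^{-1}r_2'.
\end{aligned}
$$

With $s_i=r_i-r_i'$, the new value of $\Delta$ is

$$
\Delta+c\,(\langle\mathbf u_1,\mathbf v_0\rangle-s_1)+c^{-1}(\langle\mathbf u_0,\mathbf v_1\rangle-s_2).
$$

If $\Delta=0$, the prover can keep it zero. If $\Delta\ne0$, at most two values of $c$ make it zero. So an initially nonzero $\Delta$ ends at zero with probability at most $2L/(q-1)\le1/10$.

The vectors are now scalars $u,v$. Next, $q$ shift steps give the players $(r_y)_{y\in\mathbb F_q}$ and $(r'_y)_{y\in\mathbb F_q}$, and a coin step gives a uniform subset $Z\subseteq\mathbb F_q$. The players form the vectors

$$
\begin{aligned}
&\Big(\sum r_y-1,\ \ \sum yr_y-u,\ \ \sum y^2r_y-u^2-2a,\ \ (r_y1_{y\in Z})_y\Big),\\
&\Big(\sum r'_y,\ \ \sum yr'_y+v,\ \ \sum y^2r'_y+v^2-2b,\ \ (r'_y1_{y\in Z})_y\Big).
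\end{aligned}
$$

Put $s_y=r_y-r'_y$. The two vectors are equal exactly when $s$ vanishes on $Z$ and

$$
\sum s_y=1,\qquad\sum ys_y=u+v,\qquad\sum y^2s_y=(u+v)^2-2\Delta.
$$

Every solution $s$ of these equations is nonzero. A solution with exactly one nonzero entry exists if and only if $\Delta=0$. The best probability of equality is thus $1/2$ if $\Delta=0$, and at most $1/4$ otherwise.

A last coin step chooses a uniform $\mathbb F_2$-linear form on $(q+3)\lceil\log_2q\rceil$ bits. Each player applies it to the binary encoding of its vector and outputs the result. Unequal vectors give different bits with probability $1/2$. The initial cost is therefore $1/4$ when $\langle\mathbf u,\mathbf v\rangle=a$, and at least $0.9\cdot\frac38+0.1\cdot\frac14>0.36$ otherwise.

Just before the last step, the cost depends on the shift entries only through their differences. Backward induction gives item 2. The size bounds follow from $q=O(L)$. ∎

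### B.2. Encoding the outputs

Put $\alpha=1/100$. Let $\mathcal C$ be the set of complete sequences of coin outcomes. A *factor* of a word is a contiguous substring.

**Lemma 14.** *For every multiple $\lambda$ of $100$ with $\lambda\ge C\log|\mathcal C|$, there are words $e_{c,0},e_{c,1}\in\{0,1\}^\lambda$, for $c\in\mathcal C$, such that:*

1. *$e_{c,1}$ is obtained from $e_{c,0}$ by changing exactly $\alpha\lambda$ zeros to ones;*
2. *if $c\ne c'$, then $e_{c,b}$ is at edit distance at least $\alpha\lambda$ from every factor of every power of $e_{c',b'}$.*

*Proof.* Choose independent uniform words $e_c\in\{0,1\}^\lambda$. The powers of $e_{c'}$ have at most $\lambda(2\lambda+1)$ factors of length at most $2\lambda$.

An edit script from such a factor to a word of length $\lambda$ has at most $3\lambda$ operations. Each operation is a copy, a deletion, a flip or one of two insertions. So the number of words of length $\lambda$ within distance $4\alpha\lambda=\lambda/25$ of the factor is at most

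$$
\sum_{i\le\lambda/25}\binom{3\lambda}i4^i\le(300e)^{\lambda/25}\le2^{\lambda/2}.
$$

By a union bound, we can choose the words so that each $e_c$ is at distance more than $4\alpha\lambda$ from all these factors, for all $c'\ne c$.

Obtain $e_{c,b}$ by overwriting the last $\alpha\lambda$ letters of $e_c$ with $b$. This changes each of the distances above by at most $3\alpha\lambda$. Factors longer than $2\lambda$ are at distance at least $\lambda$ because of their length. ∎

### B.3. Encoding the protocol

Let $N=10^5T$. For a complete history $\omega$ with coin sequence $c$, put $X(\omega)=(e_{c,A(\omega)})^N$. For a shorter history whose next step has set $\Omega$, concatenate in order and put

$$
X(\omega)=\Big(\prod_{o\in\Omega}X(\omega o)\Big)^N.
$$

Define $Y(\omega')$ in the same way from $B$.

**Lemma 15.** *Suppose that $i$ steps remain after $\omega$ and $\omega'$. Let $V=V(\omega,\omega')$, and let $\ell$ be the common length of $X(\omega)$ and $Y(\omega')$. All factors $X'$ of $X(\omega)$ and $Y'$ of $Y(\omega')$ satisfy*

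$$
\operatorname{ed}(X',Y')\ge\Big(\alpha V-\frac{4i}N\Big)\frac{|X'|+|Y'|}2-\frac{2\ell}N. \tag{7}
$$

*If the two histories have the same coins, then also*

$$
\operatorname{ed}(X(\omega),Y(\omega'))\le(\alpha V+2i/N)\,\ell. \tag{8}
$$

*Proof.* We prove both bounds by induction on $i$, starting with (8). For $i=0$, use substitutions. At a coin step, align corresponding blocks. At a shift step, Lemma 13 gives an $s$ such that every pair $(o'+s,o')$ has cost $V$. Rotate $X(\omega)$ by $s$ blocks, which takes at most $2\ell/N$ edits, and then align corresponding blocks.

We turn to (7). For $i=0$ we have $\ell/N=\lambda$, and only the case $V=1$ needs proof.

If the coins differ, $X'$ contains at least $|X'|/\lambda-2$ whole copies of its codeword. By Lemma 14, each copy costs at least $\alpha\lambda$ in any edit script. So $\operatorname{ed}(X',Y')\ge\alpha|X'|-2\alpha\lambda$. Averaging with the same bound for $Y'$ gives (7).

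If the coins agree and the bits differ, the two codewords have densities of ones $\mu\pm\alpha/2$ for some $\mu\in[0,1]$. Let $\chi(y)$ be the number of ones in $y$ minus $\mu|y|$. One edit changes $\chi$ by at most $1$. By periodicity,

$$
|\chi(X')-\chi(Y')|\ge\alpha(|X'|+|Y'|)/2-2\lambda,
$$

which gives (7).

Now let $i\ge1$, and let $\ell'$ be the length of a block $X(\omega o)$. Cut an optimal edit script whenever it reaches a block boundary in either string. This gives at most $(|X'|+|Y'|)/\ell'+3$ pieces. Each piece compares a factor of some $X(\omega o)$ with a factor of some $Y(\omega'o')$. Apply the inductive hypothesis to every piece, writing $V_{oo'}=V(\omega o,\omega'o')$. The additive losses total at most

$$
\frac4N\cdot\frac{|X'|+|Y'|}2+\frac{6\ell'}N.
$$

At a shift step, or if the coins already differ, every $V_{oo'}$ is at least $V$. Then (7) follows, since $6\ell'\le2\ell$.

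In the remaining case, the step is a coin step and $V_{oo'}\ge\max\{V_{oo},V_{o'o'}\}$. Give each letter in a block of type $o$ the weight $V_{oo}$. Any $\ell/N$ consecutive letters have average weight $V$. So $X'$ has total weight at least $V|X'|-\ell/N$, and likewise for $Y'$. The inductive bounds therefore sum to (7) with additive loss $\alpha\ell/N+6\ell'/N\le2\ell/N$. ∎

Let $X$ and $Y$ be the strings for the empty histories. Then $X$ depends only on $(\mathbf u,a)$, and $Y$ only on $\mathbf v$. Their common length is

$$
\ell=\lambda N^{T+1}\prod_i|\Omega_i|=\lambda\exp(O(L\log L)).
$$

By Lemma 15, $\operatorname{ed}(X,Y)/\ell$ is within $(4T+2)/N\le\alpha/100$ of $\alpha$ times the initial cost. By Lemma 13,

$$
\operatorname{ed}(X,Y)\le0.26\,\alpha\ell\quad\text{if }\langle\mathbf u,\mathbf v\rangle=a,\qquad
\operatorname{ed}(X,Y)\ge0.35\,\alpha\ell\quad\text{otherwise}.
$$

Take $L=\lfloor c'\log n/\log\log n\rfloor$, with $c'>0$ small enough that the least admissible $\lambda$ gives $\ell\le n$. Then take the largest admissible $\lambda$ with $\ell\le n$, so that $\ell\ge n/2$. Append $0^{n-\ell}$ to both strings, which preserves their edit distance, and call the results $\phi(\mathbf u,a)$ and $\psi(\mathbf v)$.

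The values of $K_{\rm ed}$ in the two cases are separated by a gap of at least $0.09\,\alpha/4>2\gamma_0$. Taking $r$ to be the midpoint of this gap proves Theorem 4. ∎
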